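# FINITE LOT ATLASES: THE SHARP NUMBER OF ANCHORS FOR RELATIVE WASSERSTEIN RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-anchor linearized optimal transport (MALOT) estimates the Wasserstein distance between two distributions from their transports to a bank of references. Its known guarantee for discrete measures is additive and requires the bank to cover the data. We prove that one finite, data-independent bank recovers $W_2$ within a factor $1+\epsilon$ for all pairs of $N$-point clouds in $\mathbb R^d$, with no assumption on diameter, separation or smoothness. We also determine the smallest size $K^\star$ of such a bank. For all $N,d\ge2$ and all $\epsilon$ below a universal constant,

$$\log K^\star\asymp\log d+Nd\log\left(1+\frac{\min\{d,\log N\}}{d\epsilon^2}\right).$$

Ordinary point-cloud anchors attain this bound. With endpoint weights, no other system of transport maps improves it. On polynomial families with a fixed number of parameters, polynomially many anchors chosen from the data give the same relative accuracy.

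## 1 INTRODUCTION

Linearized optimal transport (LOT) assigns Euclidean coordinates to a distribution by transporting a fixed reference onto it (Wang et al., 2013; Moosmüller & Cloninger, 2023). Its usefulness depends on how closely coordinate distances follow $W_2$. For one reference, the general estimates are of Hölder type (Delalande & Mérigot, 2023; Letrouit & Mérigot, 2026). Bounded relative error on all measures is impossible for a single joint coupling in the plane (Li & Anantharam, 2019) and for any Hilbert representation in dimension three (Andoni et al., 2018).

MALOT (Anonymous, 2026) combines $K$ references, using weights chosen separately by the two distributions being compared. For discrete measures, that work bounds the absolute error by $2\sqrt{h^2+\tau\log K}$, where $h$ is the covering radius of the bank and $\tau$ is a temperature. Nguyen et al. (2026) give a covering-radius bound for a related multi-reference method on graphs. Such bounds are uninformative for pairs much closer than $h$ and for queries far from the bank. The relative guarantee of Anonymous (2026) concerns a path metric on a smooth submanifold. This leaves open whether finitely many local linearizations can recover Wasserstein geometry at every scale, and how many are required.

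We answer both questions for point clouds. An anchor need not be near a cloud in order to linearize all distances from it. It suffices to reproduce the approximate shape of each isolated cluster, and every cluster may be copied at a different scale. Shapes without isolated subclusters can be rounded to a finite list. Nesting the shapes on this list therefore produces a finite atlas of the whole space of $N$-point clouds, although that space is unbounded and singular.

The closest techniques come from metric compression. Alon & Klartag (2017) found the same function of $N,d,\epsilon$ as our main term when sketching inner products with additive error. We borrow their use of randomized rounding. From Indyk & Wagner (2022) we borrow the encoding of relative locations along a tree and the contraction of isolated clusters. Their sketches must record scale ratios, at a cost of order $N\log\log\Phi$ bits for aspect ratio $\Phi$. An anchor can discard these ratios, but it must preserve near-optimal matchings to every unseen cloud. We meet that requirement by making the rounding perturbation a gradient.

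**Contributions.**

1. **A finite atlas.** We construct a bank with relative error $\epsilon$ on all pairs of $N$-point clouds. Its size depends only polynomially on $d$ when $N$ and $\epsilon$ are fixed.
2. **Matching lower bounds.** We determine the logarithm of the optimal size up to universal constants, simultaneously in all three parameters. Exponential growth in $N$ persists under arbitrary pair-dependent weights.
3. **Polynomial banks for structured data.** On an $m$-parameter family of degree $g$, at most $(gNd/\epsilon)^{O(m)}$ data points suffice as anchors, however large the dataset is.

Section 2 states the sharp bound. Sections 3 and 4 present the construction and its limits, and the appendices contain the proofs.

## 2 Transport Charts and Anchor Complexity

### 2.1 Charts and Endpoint Weights

Let $\mathcal C_{N,d}$ consist of the measures $N^{-1}\sum_{i=1}^N\delta_{x_i}$ on $\mathbb R^d$, with repeated points allowed. A *transport chart* is a probability space $(\Omega,\mathbb P)$ together with a map $T\mu:\Omega\to\mathbb R^d$ of law $\mu$ for each $\mu\in\mathcal C_{N,d}$. Its distance is

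$$L(\mu,\nu)=\|T\mu-T\nu\|_{L^2(\mathbb P)}\ge W_2(\mu,\nu).\tag{1}$$

LOT at any absolutely continuous reference is a chart, as is any rule for ordering the points of a cloud. A *point-cloud anchor* $(z_1,\dots,z_N)$ defines the chart on $\{1,\dots,N\}$ in which $T\mu(i)$ is the partner of $z_i$ in an optimal assignment. Our guarantees hold for every choice among optimal assignments.

A *bank* consists of $K$ charts and a probability vector $\alpha(\mu)\in\mathbb R^K$ for each cloud. The MALOT two-point rule is

$$D^2(\mu,\nu)=\sum_{k=1}^K\frac{\alpha_k(\mu)+\alpha_k(\nu)}2\,L_k^2(\mu,\nu).\tag{2}$$

Anonymous (2026) takes $\alpha$ to be a softmax of reference costs. Here the weights are designed together with the anchors. Charts are assumed jointly measurable and weights measurable. Lexicographic tie-breaking ensures this in our constructions.

### 2.2 The Sharp Number of Anchors

A bank is *$\epsilon$-accurate* if $D(\mu,\nu)\le(1+\epsilon)W_2(\mu,\nu)$ for all $\mu,\nu\in\mathcal C_{N,d}$. Let $K^\star(N,d,\epsilon)$ be the least size of such a bank. Logarithms have base two, and $c,C$ denote positive universal constants that may change between occurrences. Put

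$$\ell=\min\{d,\log N\},\qquad \Psi(N,d,\epsilon)=Nd\log\left(1+\frac{\ell}{d\epsilon^2}\right).\tag{3}$$

**Theorem 1 (Anchor complexity).** *There is a universal $\epsilon_0>0$ such that, for all $N,d\ge2$ and $0<\epsilon\le\epsilon_0$,*

$$c(\log d+\Psi)\le\log K^\star(N,d,\epsilon)\le C(\log d+\Psi).$$

*The upper bound is attained by point-cloud anchors.*

The theorem combines Theorems 2 and 4 below. Its main term has three regimes.

| Dimension | Order of $\Psi$ |
|---|---|
| $d\le\log N$ | $Nd\log(1/\epsilon)$ |
| $\log N\le d\le\epsilon^{-2}\log N$ | $Nd\log\big(2+\log N/(d\epsilon^2)\big)$ |
| $d\ge\epsilon^{-2}\log N$ | $\epsilon^{-2}N\log N$ |

Dimension one is excluded because sorting gives a single exact chart.

## 3 A Finite Atlas of Point Clouds

### 3.1 Comparing Nested Shapes

Write $\mu=\sum_{i=1}^na_i\delta_{x_i}$ with distinct atoms, and identify sets of indices with sets of atoms. For a nonempty proper subset $B$, let $\operatorname{gap}(B)$ be its distance to the remaining atoms. Call $B$ *$\eta$-isolated* if $\operatorname{diam}B\le\eta\operatorname{gap}(B)$.

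An *$\eta$-hierarchy* is a tree of sets whose root contains all atoms and whose leaves are the singletons. Each internal node is partitioned into at least two children, and every nonroot node is $\eta$-isolated. We fix a representative atom $p_B$ in each node $B$.

**Proposition 1 (Nested comparison).** *Fix an $\eta$-hierarchy of $\mu$, points $z_1,\dots,z_n\in\mathbb R^d$, a finitely supported probability measure $\nu$ and $\theta\ge0$. Suppose each internal node $E$ has a scale $\lambda_E>0$, a shift $b_E$, and vectors $e_B$ and numbers $h_B$ indexed by its children, such that*

$$|\lambda_Ez_i+b_E-p_B-e_B|\le\eta\operatorname{gap}(B),\tag{4}$$

$$h_B-h_A-\langle e_A,v\rangle\ge-\theta|v|^2,\qquad|\langle e_B-e_A,y-p_B\rangle|\le\theta|v||y-p_B|.\tag{5}$$

*Here $A\ne B$ range over the children of $E$, $v=p_B-p_A$, $i\in B$ and $y\in\operatorname{supp}\nu$. If $\theta+\eta\le1/200$, then every coupling $(I,Y)$ of $(a_i)$ and $\nu$ that minimizes $\mathbb E|z_I-Y|^2$ satisfies*

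$$\mathbb E|x_I-Y|^2\le\big(1+300(\theta+\eta)\big)W_2^2(\mu,\nu).$$

Condition (4) says that the anchor copies each cluster at its own scale. Condition (5) holds whenever $e_B=\nabla h(p_B)$ and $h_B=h(p_B)$ for a function with $\|\nabla^2h\|\le\theta$. With one internal node, the proposition is a discrete relative of stability estimates for smooth Brenier potentials (Gigli, 2011; Hütter & Rigollet, 2021). The new feature is that the loss is independent of the depth of the tree and of the scales $\lambda_E$. Appendix A.1 proves this by assembling rescaled Kantorovich potentials along the tree.

### 3.2 From Shapes to Anchors

**Theorem 2 (Finite relative recovery).** *For $N,d\ge2$ and $0<\epsilon\le1/2$, there is a bank of point-cloud anchors with $\log K\le C(\log d+\Psi)$ such that*

$$\sum_k\alpha_k(\mu)L_k^2(\mu,\nu)\le(1+\epsilon)W_2^2(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal C_{N,d}.\tag{6}$$

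*There is also a bank satisfying (6) with $K\le\epsilon^{-CNd}$ in which each $\alpha(\mu)$ is concentrated on one anchor.*

Averaging (6) over the two endpoints gives $\epsilon$-accuracy. The second statement partitions $\mathcal C_{N,d}$ into finitely many classes, each with one anchor that is accurate from that class to the entire space.

To construct an anchor for $\mu$, we form its tree of isolated clusters. At each node we randomly round the representatives of the children, using a perturbation that is the gradient of a function with small Hessian. We then nest the rounded shapes at prescribed scale ratios. Only finitely many anchors can result, and $\alpha(\mu)$ is the law of the outcome. Appendices A.2–A.5 give the details.

**Remark 1 (Radial completion).** *In these banks, the optimal plan from an anchor to $\mu$ is deterministic whenever that anchor has positive weight for $\mu$. If the plan to $\nu$ splits mass, the squared distance between the radially completed blocks of Anonymous (2026) is*

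$$\mathbb E\big|x_I-\mathbb E[Y\mid I]\big|^2+\mathbb E\big|Y-\mathbb E[Y\mid I]\big|^2=\mathbb E|x_I-Y|^2.$$

*Theorem 2 therefore applies to those blocks as well.*

### 3.3 Polynomial Banks for Low-Dimensional Families

A dataset usually occupies a small part of $\mathcal C_{N,d}$. In that case the number of parameters replaces $Nd$ in the exponent.

**Theorem 3 (Recovery on polynomial families).** *Let $\mathcal D$ be any set of clouds in the image of a polynomial map $\mathbb R^m\to(\mathbb R^d)^N$ of degree at most $g$, where $m,g\ge1$. For $0<\epsilon\le1/2$, one can choose at most $(gNd/\epsilon)^{Cm}$ anchors from $\mathcal D$ so that each $\mu\in\mathcal D$ has an anchor $k$ with*

$$L_k^2(\mu,\nu)\le(1+\epsilon)W_2^2(\mu,\nu)\qquad\text{for all }\nu\in\mathcal C_{N,d}.$$

Thus $K|\mathcal D|$ transport solves recover all pairwise distances to relative error $\epsilon$, with $K$ independent of $|\mathcal D|$. For example, all affine images of a planar template form a family with $m=6$ and $g=1$. The family may be unbounded, and its atoms may collide. The anchors are selected by comparing coordinate differences, without solving a transport problem. Appendix A.6 gives the proof.

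## 4 Limits of Multi-Anchor Linearization

### 4.1 Endpoint Weights

**Theorem 4 (Lower bound for arbitrary charts).** *For $N,d\ge2$ and $0<\epsilon\le\epsilon_0$, every $\epsilon$-accurate bank satisfies $\log K\ge c(\log d+\Psi)$.*

The proof compares two independent random clouds. Since the chart chosen by $\mu$ is independent of $\nu$, it can align them well only if it nearly determines $T_k\mu$. The bank must consequently cover a random family of large metric entropy. A separate argument on the sphere gives the term $\log d$. Appendices B.1 and B.2 contain both steps.

### 4.2 Pair-Dependent Weights

By (1), the best possible weighting of a given set of charts is $\min_kL_k(\mu,\nu)$. Even this rule needs exponentially many charts.

**Proposition 2 (Arbitrary weights).** *Let $N,d\ge2$. If $K$ charts satisfy $\min_kL_k\le1.04\,W_2$ on all pairs in $\mathcal C_{N,d}$, then $K\ge\exp(\lfloor N/2\rfloor/128)$.*

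Appendix B.3 obtains this from many independent copies of the four-distribution example of Anonymous (2026). For fixed $d$ and fixed $\epsilon\le0.04$, the optimal bank therefore has size $2^{\Theta(N)}$ under either kind of weighting.

## 5 Conclusion

Finitely many LOT charts recover the Wasserstein geometry of all $N$-point clouds to any prescribed relative accuracy, and Theorem 1 determines their number. A universal bank must be exponentially large in $N$, while polynomial families with a fixed number of parameters admit polynomial banks. Our lower bounds concern transport maps and do not cover barycentric features of mass-splitting plans, which can underestimate $W_2$. The sharp dependence on $d$ and $\epsilon$ under fully pair-dependent weights also remains open.

## A Recovery Proofs

We use standard facts about subgaussian variables, nets and concentration on the sphere, for which see Vershynin (2018).

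### A.1 Proof of Proposition 1

Put $\sigma=\theta+\eta$. Say that $y$ is *matched* to $i$ if $(i,y)$ is in the support of $(I,Y)$. Linear programming duality gives numbers $\psi_j$ such that

$$\psi_j-\psi_i\ge\langle y,z_j-z_i\rangle\qquad\text{for all }j\text{, whenever }y\text{ is matched to }i.$$

**One node.** Fix an internal node $E$. For $j$ in a child $B$, write $\lambda_Ez_j+b_E=p_B+e_B+\xi_j$ and define

$$G(j)=\lambda_E\psi_j-\langle p_B,\lambda_Ez_j+b_E\rangle+\tfrac12|p_B|^2+h_B.$$

Let $y$ be matched to $i\in A$ and let $j\in B$, for distinct children $A,B$. Substituting the dual inequality gives

$$\begin{aligned}G(j)-G(i)\ge{}&\tfrac12|y-p_A|^2-\tfrac12|y-p_B|^2+\langle e_B-e_A,y-p_B\rangle\\&+h_B-h_A-\langle e_A,v\rangle+\langle y-p_B,\xi_j\rangle-\langle y-p_A,\xi_i\rangle.\end{aligned}$$

Set $F(B)=\min_BG-\min_EG\ge0$, and take $j$ to minimize $G$ on $B$. By (4), $|\xi_i|,|\xi_j|\le\eta|v|$. Put $S=|y-p_A|+|y-p_B|\ge|v|$. Then (5) and $G(i)\ge\min_AG$ yield

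$$F(B)-F(A)\ge\tfrac12|y-p_A|^2-\tfrac12|y-p_B|^2-2\sigma|v|S.\tag{7}$$

Some child has $F=0$. If it is not $A$, use it as $B$ in (7) to get $F(A)\le(\frac12+2\sigma)|v|S$. In either case,

$$F(A)\le2\operatorname{diam}(E)\big(|y-x_i|+\operatorname{diam}E\big).\tag{8}$$

**All nodes.** Let $f(i)$ be the sum of $F(B)$ over the nonroot nodes containing $i$. Take $y$ matched to $i$ and any $j\ne i$. Let $A\ni i$ and $B\ni j$ be the siblings that separate them, and put $R=|y-x_i|+|y-x_j|$. Both $A$ and $B$ have diameter at most $\eta R$.

In (7) we have $|v|\le S\le2R$. Replacing $p_A,p_B$ by $x_i,x_j$ changes the two quadratic terms by at most $3\eta R^2$ in total. The terms of $f(j)$ below $B$ are nonnegative. Diameters decrease by a factor of at least $1/\eta$ from parent to child, so (8) bounds the terms of $f(i)$ below $A$ by $3R\cdot2\eta R$ in total. Hence

$$f(j)-f(i)\ge\tfrac12|y-x_i|^2-\tfrac12|y-x_j|^2-17\sigma R^2.$$

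This also holds for $j=i$.

Glue $(I,Y)$ to an optimal coupling $(x_J,Y)$ of $\mu$ and $\nu$. Write $L^2=\mathbb E|x_I-Y|^2$ and $W=W_2(\mu,\nu)$. Since $I$ and $J$ have the same law, taking expectations gives $L^2-W^2\le68\sigma(L^2+W^2)$. For $\sigma\le1/200$, this implies $L^2\le(1+300\sigma)W^2$. □

### A.2 Disjoint Annuli

Order a set of $q\ge2$ points as $p_1,\dots,p_q$ by farthest-first traversal (Gonzalez, 1985). Let $r_i$ be the distance from $p_i$ to the earlier points. Then $r_2\ge\dots\ge r_q$, and every point is within $r_i$ of $\{p_1,\dots,p_{i-1}\}$. Define the *level* $l_i\in\mathbb Z$ by $2^{-l_i}\le r_i<2^{1-l_i}$.

**Lemma 1 (Annulus selection).** *There are positive integers $t_i$ and radii $u_i\in\{r_i/16,r_i/64\}$, for $2\le i\le q$, such that $\sum_it_i\le10q$ and the annuli $\mathcal A_i=\{p:u_i\le|p-p_i|\le2u_i\}$ with equal $t_i$ are pairwise disjoint.*

*Proof.* It suffices to show that at least one tenth of any index set can be given disjoint annuli. We then remove these indices, repeat, and let $t_i$ be the round in which $i$ is removed. This gives $\sum t_i\le q\sum_{t\ge0}0.9^t=10q$.

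Keep at least one fifth of the indices, with levels congruent modulo five. Let $B_i$ be the closed ball of radius $r_i/4$ about $p_i$. For $i<j$ we have $|p_i-p_j|\ge r_j$, so balls of equal level are disjoint. Thus, if $B_j$ meets $B_i$, then $r_j<r_i/16$ and $\operatorname{diam}B_j<r_i/32$. Such a ball cannot meet both candidate annuli of $i$. If it meets one, it lies inside $B_i$.

Call $i$ *blocked* if both of its candidate annuli meet balls of later retained indices. For each of these annuli, let $i$ select the smallest such index. The two selections are distinct.

Suppose that $j$ were selected by both $i$ and $i'$, with $i<i'<j$. Then $B_j\subset B_{i'}$, so $B_{i'}$ meets the annulus for which $i$ selected $j$. This contradicts the minimality of $j$. Therefore at most half of the retained indices are blocked. Each of the others has an annulus missing all later retained balls, and these annuli are pairwise disjoint. □

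### A.3 Rounding One Shape

Let $\gamma,\eta>0$ be smaller than a suitable universal constant, and put

$$\Gamma=d\log(1/\gamma)+\log(1/\eta)+\min\{d\log(1/\eta),\log N\}.$$

**Lemma 2 (Gradient rounding).** *For $2\le q\le N$ there is a list $\mathcal W_q$ of at most $2^{Cq\Gamma}$ tuples of $q$ distinct points with the following property. Suppose a $q$-point set $S\subset\mathbb R^d$ has no $(\eta/2)$-isolated subset with more than one point. Then there is a random smooth function $h$ such that:*

1. *$(\mathrm{id}+\nabla h)(S)$ belongs to $\mathcal W_q$ after translation, positive scaling and reordering;*
2. *$\|\nabla^2h\|\le C\gamma\le1/2$ everywhere, for every outcome;*
3. *$\mathbb E\exp\langle\nabla^2h(p)v,v'\rangle\le\exp(C\gamma^2|v|^2|v'|^2/d)$ for all $p,v,v'\in\mathbb R^d$.*

*Proof.* The statement is invariant under translation and scaling. Order $S$ as in Appendix A.2, assume $p_1=0$ and $r_2=1$, and set $l_1=0$.

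**A tree with controlled scales.** Put $T=2+4/\eta$ and $\pi(2)=1$. We claim that each $i\ge3$ has a parent $2\le\pi(i)<i$ with

$$r_{\pi(i)}\le Tr_i,\qquad|p_i-p_{\pi(i)}|\le(T+1)r_i.\tag{9}$$

Let $p_a$ be the earlier point nearest to $p_i$. Suppose all other earlier points were farther than $Tr_i$ from $p_a$. The set $S\cap\overline B(p_a,r_i)$ would then be proper and contain $p_a$ and $p_i$. Every point outside it is within $r_i$ of another earlier point, so its gap would exceed $(T-2)r_i$. Its diameter is at most $2r_i$, making it $(\eta/2)$-isolated, which is excluded. Hence another earlier point $p_b$ lies within $Tr_i$ of $p_a$, and $\pi(i)=\max\{a,b\}$ satisfies (9).

**Rounding.** Fix a smooth function $\chi$ equal to one on $(-\infty,1]$ and zero on $[4,\infty)$. With $t_i,u_i$ from Lemma 1, define

$$\Phi_i(p)=\chi(|p-p_i|^2/u_i^2)(p-p_i),\qquad s_i=\gamma2^{-t_i-l_i}/\sqrt d.$$

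Start from $h_1=0$ and $w_1=0$. For $i=2,\dots,q$, round $p_i+\nabla h_{i-1}(p_i)$ to a point $w_i$ of the lattice $w_{\pi(i)}+s_i\mathbb Z^d$. Each coordinate is rounded up or down, independently and without bias. Let $\xi_i=w_i-p_i-\nabla h_{i-1}(p_i)$, and set $h_i=h_{i-1}+\langle\xi_i,\Phi_i\rangle$ and $h=h_q$.

The added term has gradient $\xi_i$ at $p_i$ and vanishes near all earlier points. Therefore $w_i=p_i+\nabla h(p_i)$ for every $i$.

The vectors $\zeta_i=\partial_v\partial_{v'}\Phi_i(p)$ are deterministic and satisfy $|\zeta_i|\le C|v||v'|\mathbf 1_{\mathcal A_i}(p)/r_i$. Lemma 1 gives $\sum_i2^{-t_i}\mathbf 1_{\mathcal A_i}\le1$, so

$$\langle\nabla^2h(p)v,v'\rangle=\sum_i\langle\xi_i,\zeta_i\rangle,\qquad\sum_is_i|\zeta_i|\le C\gamma|v||v'|/\sqrt d.$$

Property 2 follows from $|\xi_i|\le s_i\sqrt d$, and it implies that the $w_i$ are distinct. Conditionally on the previous roundings, Hoeffding's lemma gives $\mathbb Ee^{\langle\xi_i,\zeta_i\rangle}\le e^{s_i^2|\zeta_i|^2/8}$. Iterating proves property 3.

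**Counting.** List the points in depth-first order of the tree $\pi$. The resulting tuple is determined by the following data:

- the unlabeled ordered tree, with at most $4^q$ possibilities;
- the increments $l_i-l_{\pi(i)}$, with at most $(2+\log T)^q$ possibilities by (9);
- the integers $t_i$, with at most $2^{10q}$ possibilities;
- the integer vectors $(w_i-w_{\pi(i)})/s_i$.

By (9) and property 2, the $i$th integer vector has norm at most $CT2^{t_i}\sqrt d/\gamma$. For $R\ge1$, a ball of radius $R\sqrt d$ contains at most $(CR)^d$ integer points. The last item therefore has at most $(CT/\gamma)^{qd}$ possibilities. This proves the stated count when $d\log(1/\eta)\le\log N$.

In the other case, center the $i$th lattice at $w_a$, where $p_a$ is the earlier point nearest to $p_i$. Continue to encode the levels along $\pi$. Recording the additional pointers costs a factor $q^q\le N^q$, and the integer vectors now have at most $(C/\gamma)^{qd}$ possibilities. This again gives $2^{Cq\Gamma}$. □

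### A.4 Proof of Theorem 2 in Moderate Dimension

**The cluster tree.** If $\mu$ has one atom, we use the anchor whose points are all zero, which is exact. Otherwise, consider all $\eta$-isolated sets of atoms of $\mu$. Any two are nested or disjoint. Indeed, points $p\in A\cap B$, $a\in A\setminus B$ and $b\in B\setminus A$ would satisfy $|p-a|\le\eta|p-b|\le\eta^2|p-a|$. With the root, these sets form an $\eta$-hierarchy. For atoms $x\in A$ and $x'\in B$ in distinct siblings,

$$|p_A-p_B|\le(1+2\eta)|x-x'|.\tag{10}$$

The representatives of the children of any node $E$ satisfy the hypothesis of Lemma 2. To see this, suppose a proper subfamily with at least two members has diameter $\delta$ and gap $\delta'\ge2\delta/\eta$ among the representatives. The union of the corresponding children has diameter at most $(1+2\eta)\delta$. By (10) and the isolation of $E$, its gap is at least $\delta'/(1+2\eta)$. For $\eta\le1/5$, this union is an $\eta$-isolated set strictly between $E$ and its children, which is impossible.

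**The anchor.** Apply Lemma 2 at every internal node $E$, obtaining $h_E$ and a tuple $w^E$ from the list. Build configurations from the leaves upward, starting with a single point at each leaf. At $E$, rescale the configuration of each nonleaf child to have diameter $\eta/4$ times the minimum spacing of $w^E$. Then translate the configuration of every child $B$ so that its first point is $w^E_B$. The root configuration $(z_i)$, with the multiplicities of $\mu$, is the anchor.

This anchor is determined by an ordered tree with at most $2N$ nodes, the leaf multiplicities, and tuples of total length at most $2N$. Hence at most $2^{CN\Gamma}$ anchors can occur as $\mu$ varies. They form the bank, and $\alpha(\mu)$ is the law of the anchor constructed for $\mu$.

**Accuracy.** Set $e_B=\nabla h_E(p_B)$ and $h_B=h_E(p_B)$. Choose $\lambda_E,b_E$ to carry the copy of $w^E$ in the anchor onto $(p_B+e_B)_B$. The gap of each child $B$ is attained at a sibling. By (10) and property 2, the minimum spacing of this tuple is at most $4\operatorname{gap}(B)$. This proves (4).

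Fix $\nu\in\mathcal C_{N,d}$, and let $\theta$ be the least nonnegative number for which (5) holds at all nodes. By Taylor's formula, $\theta$ is bounded by the largest absolute value of at most $2N^3$ quantities. Each is a weighted average of $\langle\nabla^2h_E(p)v,v'\rangle$ along a fixed segment, with fixed unit vectors $v,v'$. Property 2 gives $\theta\le C\gamma$ for every outcome. Property 3, Jensen's inequality and the subgaussian maximal inequality give $\mathbb E\theta\le C\gamma\sqrt{\log N/d}$. Thus $\mathbb E\theta\le C\gamma\sqrt{\ell/d}$.

With a sufficiently small universal $c$, choose

$$\eta=c\epsilon,\qquad\gamma=c\min\{1,\epsilon\sqrt{d/\ell}\}.$$

Proposition 1 then applies to every outcome. Applied with $\nu=\mu$, it shows that every optimal assignment sends each copy of $z_i$ to $x_i$. This justifies the first assertion of Remark 1 and identifies $L_k^2(\mu,\nu)$ with $\mathbb E|x_I-Y|^2$. Applying the proposition to $\nu$ and averaging over the anchor proves (6).

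Finally, $\Gamma\le Cd\log(2+\ell/(d\epsilon^2))$. For the term $\log(1/\eta)$, write $\epsilon^{-2}=d\cdot(d\epsilon^2)^{-1}$. For the minimum in $\Gamma$, use its first entry if $d\le\log N$ and its second otherwise. We obtain

$$\log K\le CNd\log\big(2+\ell/(d\epsilon^2)\big).\tag{11}$$

This is $O(\Psi)$ when $d=O(\epsilon^{-2}\log N)$.

For the last statement of the theorem, in any dimension, take $\gamma=\eta=c\epsilon$. Then $\Gamma\le Cd\log(1/\epsilon)$ and every outcome is accurate, so we may fix one outcome for each $\mu$. □

### A.5 Proof of Theorem 2 in High Dimension

We use a finite family of random projections (Johnson & Lindenstrauss, 1984; Achlioptas, 2003). Assume $\epsilon\le1/8$ and put $d'=\lceil C_1\epsilon^{-2}\log N\rceil$, with $C_1$ a large universal constant. Let $P$ be a $d'\times d$ matrix with independent uniform entries $\pm1/\sqrt{d'}$. Write $\Theta(t)=(|t-1|-\epsilon)_+$. For a unit vector $v$, Bernstein's inequality gives

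$$\mathbb E\,\Theta(|Pv|^2)\le\int_\epsilon^\infty2e^{-cd'\epsilon t}\,\mathrm dt\le\frac{\epsilon}{3N^2}.$$

On the sphere, $v\mapsto\Theta(|Pv|^2)$ is bounded by $d$ and is $2d$-Lipschitz. Hoeffding's inequality and a union bound over a net therefore give a list of $(Nd/\epsilon)^C$ matrices on which this function has average at most $\epsilon/N^2$, for every unit $v$.

From now on, let $P$ be uniform on this list. For any set of at most $N^2$ nonzero vectors, the distortion $\max_v\big||Pv|^2/|v|^2-1\big|$ has expectation at most $2\epsilon$.

Given $\mu$, with points $x_1,\dots,x_N$, condition $P$ to have distortion at most $1/2$ on the nonzero differences $x_i-x_j$. This event has probability at least $1/2$. Draw an anchor $z$ for $P\mu$ from the bank of Appendix A.4 in dimension $d'$, and output $(P^{\mathsf T}z_i)_i$. By (11),

$$\log K\le C\log d+C\epsilon^{-2}N\log N.$$

Since $\langle P^{\mathsf T}z_i,y\rangle=\langle z_i,Py\rangle$, the optimal assignments from this anchor are those from $z$ to the projected cloud. The map $P$ is injective on $\operatorname{supp}\mu$, so the plan to $\mu$ remains deterministic.

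Label $\nu$ so that $(x_i,y_i)$ is an optimal matching, of root-mean-square cost $W$. Let $\Delta$ be the distortion of $P$ on the nonzero vectors $x_i-y_j$. After the conditioning, $\mathbb E\Delta\le4\epsilon$. Let $\pi$ be the matching induced by the anchor, and put $L=\|x-y_\pi\|$ and $\widetilde L=\|Px-Py_\pi\|$, with root-mean-square norms. Appendix A.4 gives

$$\mathbb E[\widetilde L^2\mid P]\le(1+\epsilon)(1+\Delta)W^2.$$

If $\Delta\le1/2$, then $L^2\le\widetilde L^2/(1-\Delta)$. If $\Delta>1/2$, we use

$$L\le\|x-x_\pi\|+W\le\sqrt2\big(\widetilde L+\sqrt{1+\Delta}\,W\big)+W.$$

In both cases $\mathbb E[L^2\mid P]\le(1+C\epsilon+C\Delta)W^2$. Averaging over $P$ and decreasing $\epsilon$ by a constant factor proves (6). For $d\ge\epsilon^{-2}\log N$ we have $\Psi\asymp\epsilon^{-2}N\log N$, which completes the proof. □

### A.6 Proof of Theorem 3

Let $\Lambda=\lceil C_2N\sqrt d/\epsilon\rceil$ for a large universal $C_2$, and put $\delta=(2N^2d\Lambda^2)^{-1}$. Consider the coordinate differences $\phi(x)=x_{ia}-x_{ja}$, of which there are at most $N^2d$. The *type* of a tuple $x$ records the signs of all forms $\phi(x)-t\phi'(x)$, for $t\in\{0,\delta,2\delta,\dots,1\}$.

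A collection of $s$ polynomials of degree at most $g$ in $m$ variables realizes at most $(Cgs)^m$ sign patterns, zeros included (Warren, 1968; Pollack & Roy, 1993). Hence at most $(gNd/\epsilon)^{Cm}$ types occur. Represent each member of $\mathcal D$ by a tuple in the image of the polynomial map, and choose one anchor of each occurring type. It remains to show that $z$ is an accurate anchor for $x$ whenever they have the same type.

The two tuples have the same coincident points, which we merge. If $0<\phi(x)\le\phi'(x)$, then $0<\phi(z)\le\phi'(z)$, and the two ratios $\phi/\phi'$ differ by at most $\delta$.

Sort the positive values $\phi(x)$ and split them into *bands* wherever a consecutive ratio exceeds $\Lambda$. At each step down a band, $\phi(z)/\phi(x)$ changes by a factor in $[1-\delta\Lambda,1+\delta\Lambda]$. Each band therefore has a scale $\lambda>0$ such that, writing $r$ for its smallest value,

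$$|\lambda\phi(z)-\phi(x)|\le\phi(x)/\Lambda\ \text{ in the band},\qquad0\le\phi(x),\,\lambda\phi(z)\le4r/\Lambda\ \text{ in lower bands}.\tag{12}$$

For each band, relate $i$ and $j$ if $\|x_i-x_j\|_\infty$ is at most its largest value. This is an equivalence relation because $\Lambda\ge2$. The classes and the singletons form an $\eta$-hierarchy with $\eta=5\sqrt d/\Lambda$.

For an internal node $E$, use the lowest band at which it is a class. The sup-distances between different children lie in this band, and those within a child lie below it. Take $\lambda_E=\lambda$, $b_E=0$ and $e_B=\lambda z_i-x_i$, where $x_i=p_B$. Since $\operatorname{gap}(B)\ge r$, (12) gives (4) and $|e_B-e_A|\le\eta|p_B-p_A|$.

Put $\theta=N\eta$. Along a simple cycle of children $B_t$ with steps $v_t=p_{B_{t+1}}-p_{B_t}$,

$$\sum_t\langle e_{B_t},v_t\rangle=\sum_t\langle e_{B_t}-e_{B_1},v_t\rangle\le\eta\Big(\sum_t|v_t|\Big)^2\le\theta\sum_t|v_t|^2.$$

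Thus the edge weights $\langle e_A,v\rangle-\theta|v|^2$ admit no positive cycle. Defining $h_B$ as the largest weight of a path ending at $B$ gives (5). Proposition 1, applied first with $\nu=\mu$ and then with arbitrary $\nu$, completes the proof. □

## B Lower-Bound Proofs

For an $\epsilon$-accurate bank with $\epsilon\le1/2$, (1) and (2) imply

$$\sum_k\alpha_k(\mu)L_k^2(\mu,\nu)\le\big(2(1+\epsilon)^2-1\big)W_2^2(\mu,\nu)\le(1+5\epsilon)W_2^2(\mu,\nu).\tag{13}$$

Our main test clouds use $M=\lfloor N/n\rfloor$ clusters of $n\le N$ points each. Fix *sites* $s_0,\dots,s_M$ at mutual distances at least $R\ge4$. For $j\ge1$, cluster $j$ lies on the unit sphere about $s_j$. Any remaining points are placed at $s_0$. The clusters have total mass $\tau=Mn/N\ge1/2$.

### B.1 Accuracy Forces a Cover

We use two ensembles of independent $n$-point clouds $\mathsf u,\mathsf v$ on the unit sphere. In each, $\mathsf v$ is supported in a random set $\{v_1,\dots,v_b\}$ with rotation-invariant law. For a unit vector $e$, put $\beta=\mathbb E\max_j\langle e,v_j\rangle$. Each ensemble satisfies

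$$\mathbb EW_2^2(\mathsf u,\mathsf v)\le2-2\beta(1-\zeta)\tag{14}$$

for a number $\zeta\ge0$ given below.

**Antipodal pairs.** Here $n=2$, and the clouds are $\{\pm u\}$ and $\{\pm v\}$ for independent uniform $u,v$. Then $\beta\ge c/\sqrt d$ and $\zeta=0$.

**Random codes.** Here $4\le n\le2^d$ and $b=\lfloor\sqrt n\rfloor$. The cloud $\mathsf u$ consists of independent uniform points $u_1,\dots,u_n$, and the $v_j$ are also independent and uniform. The mass of $v_j$ is the volume of its spherical Voronoi cell, rounded up or down to a multiple of $1/n$ so that the masses sum to one. The standard estimates for maxima of spherical coordinates give

$$\beta\ge c\sqrt{\log n/d},\qquad\big\|\max_{i,j}|\langle u_i,v_j\rangle|\big\|_{L^2}\le C\sqrt{\log n/d}.$$

Send each $u_i$ to its nearest $v_j$, so that the expected inner product is $\beta$. Correcting the second marginal requires rerouting a random mass of $L^2$ norm at most $\frac12\sqrt{b/n}+b/n\le2n^{-1/4}$. By Cauchy–Schwarz, (14) holds with $\zeta=Cn^{-1/4}$.

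**Lemma 3 (Forced cover).** *For either ensemble with $n\le N$, if $\zeta+\epsilon/\beta$ is below a universal constant, every $\epsilon$-accurate bank satisfies*

$$\log K\ge cNd\log\frac1{\zeta+\epsilon/\beta}.$$

*Proof.* Build $\mu$ and $\nu$ from independent copies of $\mathsf u$ and $\mathsf v$ at the sites. Draw $k\sim\alpha(\mu)$ and $\omega\sim\mathbb P_k$. Write

$$X=T_k\mu(\omega)=s_J+U,\qquad Y=T_k\nu(\omega)=s_{J'}+V,$$

where the offsets $U,V$ vanish at site zero and otherwise have unit length. Always $W_2^2(\mu,\nu)\le4\tau$, so (13) and (14) give

$$\mathbb E|X-Y|^2\le\tau\big(2-2\beta(1-\zeta)+20\epsilon\big).$$

In particular, $\Pr(J\ne J')\le C/R^2$. Since $|U-V|\le|X-Y|$ and $\mathbb E|U|^2=\mathbb E|V|^2=\tau$,

$$\mathbb E\langle U,V\rangle\ge\tau\big(\beta(1-\zeta)-10\epsilon\big).\tag{15}$$

Let $\bar U(k,\omega,J)=\mathbb E[U\mid k,\omega,J]$. The cloud $\nu$ is independent of $(\mu,k,\omega)$, so $\mathbb E\langle U,V\rangle=\mathbb E\langle\bar U,V\rangle$. When $J=J'\ne0$, the vector $V$ is one of the points $v_j$ at site $J$. Independence and rotation invariance therefore give

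$$\mathbb E\langle U,V\rangle\le\beta\,\mathbb E|\bar U|+C/R^2.\tag{16}$$

Let $\widehat U(k,\omega,j)$ be a unit vector in the direction of $\bar U(k,\omega,j)$ for $j\ne0$, chosen arbitrarily where $\bar U$ vanishes. Set it to zero for $j=0$. For large $R$, (15) and (16) imply

$$\mathbb E|U-\widehat U(k,\omega,J)|^2=2\tau-2\,\mathbb E|\bar U|\le r^2,\qquad r^2:=21(\zeta+\epsilon/\beta).$$

Conditionally on $(\mu,k)$, the point $X$ has law $\mu$. The point $s_{J'}+\widehat U(k,\omega,J')$ has a conditional law $\lambda_k$ that depends only on $k$. Let $\overline W$ be the transport metric with ground cost $\min\{|x-y|,1\}$. For large $R$, this coupling shows that $\mathbb E\overline W(\mu,\lambda_k)\le2r$.

By Markov's inequality, the $K$ balls of radius $4r$ about the $\lambda_k$ together contain $\mu$ with probability at least $1/2$. Hence some cloud $\mu_0$ of the ensemble satisfies

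$$\Pr\big(\overline W(\mu,\mu_0)\le8r\big)\ge1/(2K).\tag{17}$$

The cloud $\mu$ contains $F\ge N/3$ independent uniform spherical points. For antipodal pairs, we count one point of each pair. On the event in (17), at least half of these points lie within $48r<1$ of an atom of $\mu_0$, necessarily at the same site. A spherical cap of chordal radius $t\le1$ has measure at most $t^{d-1}$. Since $4n\le16^{d-1}$, for small $r$ the probability in (17) is at most

$$2^F\big(n(48r)^{d-1}\big)^{F/2}\le(768r)^{(d-1)F/2}\le(768r)^{Nd/12}.$$

Comparison with (17) proves the lemma. □

### B.2 Proof of Theorem 4

**The term $\Psi$.** Put $Q=\ell/(d\epsilon^2)$. Fix a large universal $Q_0$ and let $\epsilon_0=(2Q_0)^{-1/2}$.

If $Q<Q_0$, then $d>\log N$. In that case restrict the bank to clouds in a subspace of dimension $d'=\lfloor\log N/(Q_0\epsilon^2)\rfloor$. We have $\max\{2,\log N\}\le d'<d$, the new value of $Q$ is at least $Q_0$, and

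$$\Psi(N,d',\epsilon)\ge Nd'\ge c\,\epsilon^{-2}N\log N\ge c\,\Psi(N,d,\epsilon).$$

We may therefore assume $Q\ge Q_0$.

If $\ell\le\sqrt Q$, antipodal pairs give $\zeta+\epsilon/\beta\le C\sqrt{\ell/Q}\le CQ^{-1/4}$. If $\ell>\sqrt Q$, random codes with $n=2^{\lfloor\ell\rfloor}$ give

$$\zeta+\epsilon/\beta\le C2^{-\sqrt Q/4}+CQ^{-1/2}\le CQ^{-1/4}.$$

In both cases, Lemma 3 yields $\log K\ge cNd\log Q\ge c\Psi$.

**The term $\log d$.** Return to the original dimension. For a unit vector $u$, let $\mu_u$ have $\lfloor N/2\rfloor$ points at each of $\pm u$, and one at the origin if $N$ is odd. For some $k$, the set $A=\{u:\alpha_k(\mu_u)\ge1/K\}$ has spherical measure at least $1/K$.

Write $T_k\mu_u=\sigma(u)u$, with a random $\sigma(u)\in\{0,\pm1\}$. Define the pseudometric $\Delta(u,v)=\mathbb P_k(\sigma(u)\ne\sigma(v))$. Since $\mu_{-u}=\mu_u$, we have $\Delta(u,-u)\ge2/3$.

If $|u-v|\le1$, unequal values of $\sigma$ put the two image points at distance at least one. Also $W_2(\mu_u,\mu_v)\le|u-v|$. Thus (13) gives $\Delta(u,v)\le4K|u-v|^2$ for $u\in A$, a bound that is trivial when $|u-v|>1$. By the triangle inequality, all unit vectors $v,v'$ satisfy

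$$\Delta(v,v')\le12K\big(\operatorname{dist}(v,A)^2+|v-v'|^2\big).$$

Concentration on the sphere gives $\mathbb E\operatorname{dist}(v,A)^2\le C\log(2K)/d$ for uniform $v$. Divide a uniformly random half great circle into $s=\lceil\sqrt d\rceil$ equal arcs. Summing along it and taking expectations yields

$$\frac23\le CKs\left(\frac{\log(2K)}d+\frac1{s^2}\right)\le\frac{CK\log(2K)}{\sqrt d}.$$

Hence $\log K\ge\frac14\log d-C$. Since $\Psi\ge c$, combining this with $\log K\ge c\Psi$ proves the theorem. □

### B.3 Proof of Proposition 2

Use $n=2$, so that $M=\lfloor N/2\rfloor$. At each site $j\ge1$, let $\mu$ have offsets $\pm e_1$ or $\pm e_2$, and let $\nu$ have offsets $\pm(e_1+e_2)/\sqrt2$ or $\pm(e_1-e_2)/\sqrt2$. All choices are independent and uniform. Every such pair satisfies $W_2^2\le\tau a$, where $a=2-\sqrt2$.

Some chart has $L\le1.04\,W_2$ on at least a fraction $1/K$ of the pairs. Call these pairs *good*. Draw $\mu,\mu',\nu,\nu'$ independently. Two applications of Cauchy–Schwarz show that all four cross pairs are good with probability at least $K^{-4}$.

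Call a site *frustrated* if $\mu$ differs from $\mu'$ there and $\nu$ differs from $\nu'$ there. The number of frustrated sites is binomial with parameters $M$ and $1/4$. For each $\omega$, let $X,X',Y,Y'$ be the four chart images, and put

$$S=|X-Y|^2+|X-Y'|^2+|X'-Y|^2+|X'-Y'|^2.$$

If the four points are not at a common site, then $S\ge4$. At a common nonzero site, $S\ge4a$. At a common frustrated site, the quadrilateral inequality gives $S\ge|X-X'|^2+|Y-Y'|^2=4$. If at least $M/8$ sites are frustrated, integrating according to the site of $X$ gives

$$\int S\,\mathrm d\mathbb P\ge4\tau a\left(1+\frac{1-a}{8a}\right)=4\tau a\left(1+\frac1{8\sqrt2}\right)>4\tau a\,(1.04)^2.$$

The four pairs cannot then all be good. By Hoeffding's inequality, fewer than $M/8$ sites are frustrated with probability at most $e^{-M/32}$. Hence $K^{-4}\le e^{-M/32}$, which proves the proposition. □
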